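# A short proof of Rohn's theorem on stability of the optimal basis of a linear program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the data of a linear program with $m$ equality constraints and nonnegative variables vary independently in closed bounded intervals. Rohn proved in 1993 that a given basis yields a nondegenerate optimal solution for all such data if and only if it does so for $2^{2m}$ explicit choices of the data, and that the same holds if the optimum is required to be unique. We prove both assertions from the definitions, using a sign estimate and one ratio test.

*Keywords:* linear program; interval data; basis stability; ratio test

## Introduction

We are concerned with the linear programs

$$\max\{c^tx;\ Ax=b,\ x\ge 0\}\tag{1}$$

whose data satisfy

$$|A-A^0|\le\Delta,\qquad |b-b^0|\le\beta,\qquad |c-c^0|\le\gamma .\tag{2}$$

Here $A^0,\Delta\in\mathbb R^{m\times n}$, $b^0,\beta\in\mathbb R^m$ and $c^0,\gamma\in\mathbb R^n$ are given, $m\le n$, and $\Delta,\beta,\gamma$ are nonnegative. Inequalities and absolute values are taken entrywise.

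Fix an $m$-tuple $B$ of distinct indices from $\{1,\dots,n\}$, and let $N$ consist of the other indices. The subscripts $B$ and $N$ select columns of a matrix or entries of a vector. As usual, $x$ is a *nondegenerate basic solution* of $Ax=b$ with basis $B$ if $A_B$ is nonsingular, $x_B=A_B^{-1}b>0$ and $x_N=0$.

**Definition** (Rohn [6]). The family (1), (2) is *$B$-stable* if each of its members has a nondegenerate basic optimal solution with basis $B$. It is *strongly $B$-stable* if, in addition, no member has a second optimal solution.

Rohn [6] showed that each of these properties is decided by $2^{2m}$ members of the family. His proof rests on three outside results:

- an existence theorem for linear equations [7];
- a theorem that derives $P$-matrices from nonsingular interval matrices [5];
- the unique solvability of linear complementarity problems with a $P$-matrix.

It also uses a perturbation of $\beta$ and complementary slackness. A method for testing basis stability was later given by Hladík [1], but we know of no other published proof of the theorem.

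The proof below needs none of these tools, nor the Farkas lemma or the duality theorem. The main difference lies in the treatment of optimality. In [6] one solves a complementarity problem to obtain dual vectors with suitable signs. We keep the dual vector fixed and look instead for a primal direction with suitable signs. Since the basic solutions in the hypothesis are positive, a ratio test finds one.

The ingredients have precedents. The estimates in Proposition 1 are those behind the Oettli–Prager theorem [2], and part (i) of the main proof is a strict variant of the Farkas-type argument for feasibility of interval systems that goes back to Rohn [4]. Changing signs until they agree with those of a solution is the idea of Rohn's sign accord algorithm [5]. The device by which Proposition 2 changes each sign at most once is that of parametric pivoting with an "$n$-step vector", due to Pang and Chandrasekaran [3]. Our observation is that the hypothesis of the theorem already supplies such a vector, namely the right-hand side. No result of these papers is assumed.

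## Auxiliary results

We keep the notation of [6]. Put

$$Y=\{-1,1\}^m,\qquad Z_B=\{z\in\{-1,1\}^n;\ z_j=1\text{ for }j\in N\},$$

and write $e=(1,\dots,1)^t\in Z_B$. The diagonal matrix with diagonal $w$ is denoted by $T_w$. For $y\in Y$ and $z\in Z_B$ let

$$A_{yz}=A^0-T_y\Delta T_z,\qquad b_y=b^0+T_y\beta,\qquad c_z=c^0+T_z\gamma .$$

These data satisfy (2). They are extremal in the following sense.

**Proposition 1.** *Let $A,b,c$ satisfy (2), and let $y\in Y$, $z\in Z_B$, $p\in\mathbb R^m$, $d\in\mathbb R^n$ satisfy $T_yp\ge0$ and $T_zd\ge0$. Then*

$$p^tA_{yz}d\le p^tAd,\qquad p^tb_y\ge p^tb,\qquad c_z^td\ge c^td .$$

**Proof.** We have $T_yp=|p|$ and $T_zd=|d|$, so (2) gives

$$p^t(A-A_{yz})d=p^t(A-A^0)d+|p|^t\Delta|d|\ge0 .$$

Likewise $p^t(b_y-b)=p^t(b^0-b)+|p|^t\beta\ge0$ and $(c_z-c)^td=(c^0-c)^td+\gamma^t|d|\ge0$. □

The second proposition provides the direction to which these estimates will be applied.

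**Proposition 2.** *Let $y\in Y$, and suppose that for each $z\in Z_B$ the system $A_{yz}x=b_y$ has a nondegenerate basic solution $x_{yz}$ with basis $B$. Then for each nonnegative $v\in\mathbb R^{n-m}$ there are $z\in Z_B$ and $d\in\mathbb R^n$ with*

$$A_{yz}d=0,\qquad d_N=v,\qquad T_zd\ge0 .$$

**Proof.** Consider the triples $(z,d,\lambda)\in Z_B\times\mathbb R^n\times\mathbb R$ such that

$$A_{yz}d=\lambda b_y,\qquad d_N=v,\qquad T_zd\ge0,\qquad\lambda\ge0 .\tag{3}$$

There is one with $z=e$: solve $A_{ye}d=0$, $d_N=v$, and add $\lambda x_{ye}$ to $d$ with $\lambda$ large.

Choose a triple in which $z$ has as few entries $+1$ as possible. Let $\theta\ge0$ be the least of $\lambda$ and the ratios

$$d_k/(x_{yz})_k\qquad(k\in B,\ z_k=1),$$

and replace $(d,\lambda)$ by $(d-\theta x_{yz},\lambda-\theta)$. This preserves (3), because the basic entries of $d$ with $z_k=1$ stay nonnegative, those with $z_k=-1$ do not increase, and $d_N$ is unchanged.

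Now either $\lambda=0$, or $d_k=0$ for some $k\in B$ with $z_k=1$. In the second case, changing $z_k$ to $-1$ alters neither $T_zd$ nor $A_{yz}d=A^0d-T_y\Delta T_zd$. Thus (3) still holds, contrary to the choice of $z$. Hence $\lambda=0$. □

## Main result

The words and symbols in square brackets are to be either all read or all omitted.

**Theorem** (Rohn [6]). *The family (1), (2) is [strongly] $B$-stable if and only if each of the problems*

$$\max\{c_z^tx;\ A_{yz}x=b_y,\ x\ge0\}\qquad(y\in Y,\ z\in Z_B)\tag{4}$$

*has a nondegenerate basic optimal solution with basis $B$ [and no other optimal solution].*

**Proof.** The problems (4) belong to the family, which gives the "only if" part. For the converse, denote their basic optimal solutions by $x_{yz}$, and let $A,b,c$ satisfy (2). We show that (i) the system $Ax=b$ has a nondegenerate basic solution $x^*$ with basis $B$, and (ii) $x^*$ is an [the only] optimal solution of (1).

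(i) We claim that, for $p\in\mathbb R^m$,

$$p^tA_B\le0\ \text{ and }\ p^tb\ge0\quad\text{imply}\quad p=0 .\tag{5}$$

Given such a $p$, choose $y\in Y$ with $T_yp\ge0$ and put $u^t=p^t(A_{ye})_B$. Proposition 1, with $z=e$ and with unit vectors for $d$, gives

$$u^t\le p^tA_B\le0,\qquad u^t(x_{ye})_B=p^tb_y\ge p^tb\ge0 .$$

Since $(x_{ye})_B>0$, this forces $u=0$. Since $(A_{ye})_B$ is nonsingular, $p=0$.

If $p^tA_B=0$, then (5) applies to $p$ or to $-p$, so $p=0$. Hence $A_B$ is nonsingular. Next let $-p^t$ be the $i$th row of $A_B^{-1}$. Then $p\ne0$ and $p^tA_B\le0$, so (5) gives $(A_B^{-1}b)_i=-p^tb>0$. This proves (i).

(ii) Put $p^t=c_B^tA_B^{-1}$ and $r^t=p^tA-c^t$, so that $r_B=0$. Let $x\ne x^*$ be feasible for (1). Then $x_N\ge0$, and $x_N\ne0$ because $A_B$ is nonsingular. From $c^tx^*=p^tb=p^tAx$ we get

$$c^tx^*-c^tx=r^tx=r_N^tx_N .\tag{6}$$

Choose $y\in Y$ with $T_yp\ge0$, and take $z$ and $d$ from Proposition 2 with $v=x_N$. By Proposition 1,

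$$r_N^tv=r^td=p^tAd-c^td\ \ge\ p^tA_{yz}d-c_z^td=-c_z^td .\tag{7}$$

We have $A_{yz}d=0$, $d_N\ge0$, $d\ne0$ and $(x_{yz})_B>0$. For small $\varepsilon>0$, therefore, $x_{yz}+\varepsilon d$ is feasible for (4) and differs from $x_{yz}$. The hypothesis gives $c_z^td\le0$ [$c_z^td<0$]. By (6) and (7), $c^tx\le c^tx^*$ [$c^tx<c^tx^*$], which proves (ii). □

**Comment.** The proof also shows that at most $2^m(1+m(n-m))$ of the problems (4) need be inspected to decide [strong] $B$-stability, if they are selected according to the data.

For each $y$, first check that $A_{ye}x=b_y$ has a nondegenerate basic solution with basis $B$. Then, for each of the $n-m$ unit vectors $v$, start from a triple (3) with $z=e$. Alternate the ratio test and the sign change of Proposition 2 until $\lambda=0$, making the same check on each new system $A_{yz}x=b_y$. At most $m$ signs are changed. Finally, check that $c_z^td\le0$ [$<0$].

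A failed check exhibits a problem (4) without the required property. If all checks succeed, then for any data satisfying (2) part (i) applies, since it uses only $z=e$. Moreover, (7) gives $r_N\ge0$ [$r_N>0$], and (6) then yields [strong] $B$-stability. The test remains exponential in $m$.
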